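# The Asymptotic Minimax Error of Normal Discrimination with Ordered Variables and Unrestricted Covariance, and an Adaptive Linear Rule Attaining It

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately two high-dimensional normal populations can be discriminated when the variables are ordered and the common covariance matrix is unrestricted. The prior probabilities are equal, the sample sizes are comparable, and the Mahalanobis distance is bounded. Suppose that the additional information carried by each variable is known up to rearrangement within blocks, whose length diverges more slowly than the sample size. We find the asymptotic minimax error over all classifiers, and attain it with a linear rule that does not use this knowledge. The rule comes from an extension of the variable selection criterion MEC of Hyodo and Kubokawa. When $p/n\to c_0\in(0,1)$ and the squared distances follow a smooth profile, the minimax error is given by an explicit integral. Outside a one-parameter family of profiles, it is strictly smaller than the worst-case error of Fisher's rule on the best of all subsets, even if an oracle chooses the subset.

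*Key words and phrases:* additional information, empirical Bayes, high dimension, linear discriminant analysis, minimaxity, misclassification error, variable selection.

## 1 Introduction

Let $\Pi_i$, $i=1,2$, be the population $\mathcal N_p(\boldsymbol\mu_i,\Sigma)$, where $\vartheta=(\boldsymbol\mu_1,\boldsymbol\mu_2,\Sigma)$ is unknown and $\Sigma$ is positive definite. An observation $\boldsymbol x$, equally likely to come from either population, is to be classified using training samples of sizes $N_1$ and $N_2$. Let $\boldsymbol d=\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2$ be the difference of the sample means, $\bar{\boldsymbol x}$ the grand mean, and $S$ the pooled covariance matrix. Put
$$N=N_1+N_2,\qquad n=N-2,\qquad \kappa=n(1/N_1+1/N_2).$$
A *rule* $\varphi$ is any measurable, possibly randomized, decision based on the training samples and $\boldsymbol x$. Its error probability given the training samples is $L(\varphi)$, and $R(\varphi,\vartheta)=\mathrm E[L(\varphi)]$.

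When $p$ is comparable with $n$, Fisher's rule can deteriorate as variables are added (Raudys, 1972). The classical remedy is to select variables by an estimated error rate; see Fujikoshi (1985). Hyodo and Kubokawa (2013) developed this approach for $p/n\to c_0<1$, and showed that their criterion MEC asymptotically matches the best of polynomially many candidate subsets. Their main example is the nested family $\{1\},\{1,2\},\ldots,\{1,\ldots,p\}$. They point out that their condition excludes the family of all subsets.

Such an optimality compares Fisher's rules with one another. It does not say how small the error can be made by any method, or whether discarding variables can reach that limit. In this paper we answer both questions in the minimax sense.

Let $\Delta(\boldsymbol j)^2$ be the squared Mahalanobis distance based on a subset $\boldsymbol j$, and put $\Delta_k=\Delta(\{1,\ldots,k\})$ and $\Delta_0=0$. The increment $\Delta_l^2-\Delta_{l-1}^2$ is the additional information in the $l$-th variable (Rao, 1948). Cut the variables into consecutive blocks, and let $\mathcal C(\vartheta)$ consist of all parameters whose increments agree with those of $\vartheta$ up to permutation within blocks. Suppose that $\kappa$ and $\Delta_p$ are bounded, and that the block lengths diverge and are $o(n)$. We construct one linear rule $\hat\varphi$ and an explicit quantity $A(\vartheta)$ such that, uniformly in $\vartheta$,
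$$R(\hat\varphi,\vartheta)=\Phi(-A(\vartheta)/2)+o(1)=\inf_\varphi\sup_{\vartheta^*\in\mathcal C(\vartheta)}R(\varphi,\vartheta^*)+o(1).\tag{1.1}$$
Here $\Phi$ is the standard normal distribution function, and $p$ may exceed $n$.

The comparison with variable selection is explicit when $p/n\to c_0\in(0,1)$ and $\Delta_k^2\approx F(k/n)$ for a smooth $F$ with derivative $\dot F$. The minimax error then tends to $\Phi(-A_F/2)$, and the worst-case error of the best subset tends to $\Phi(-A_S/2)$, where
$$A_F^2=\int_0^{c_0}\frac{(1-t)^2\dot F(t)^2}{(1-t)\dot F(t)+F(t)+\kappa}\,dt,\qquad A_S^2=\sup_{0<t\le c_0}\frac{(1-t)F(t)^2}{F(t)+\kappa t}.\tag{1.2}$$
We have $A_F>A_S$ except for a one-parameter family of profiles. For suitable $F$ and $c_0$, the first error is arbitrarily close to $0$ while the second is arbitrarily close to $1/2$.

Several lines of earlier work are related. Serdobolskii (2000) studied optimal weighting of independent blocks of variables. Empirical Bayes classifiers were developed by Greenshtein and Park (2009), Dicker and Zhao (2016), and Kim, Park and Park (2022), with theory built on independent variables or a consistently estimated precision matrix. Cai and Zhang (2019) obtained minimax rates under sparsity and bounded eigenvalues. In proportional-dimensional regression, Leeb (2008) treated selection among very many models, and Chen, Jiang and Zhang (2026) derived the limiting risk of weighted averages of nested fits. In (1.1), by contrast, $\Sigma$ cannot be estimated consistently, the constant is exact, and the competitors are all rules.

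Our tools also have classical sources. The lower bound is a Bayesian form of the triangular invariance used by Giri, Kiefer and Stein (1963). Permutation classes come from the compound decision theory of Robbins (1951); see also Greenshtein and Ritov (2009). The criterion uses the identity of Stein (1981), applied blockwise as in Donoho and Johnstone (1995). Lemma 6.1 is a sequential counterpart of the representation by primitive variables in Hyodo and Kubokawa (2013). The main new step is to connect discrimination with unknown $\Sigma$, for both the upper and the lower bound, to a normal means problem whose noise level depends on the accumulated distance.

Section 2 defines $A(\vartheta)$ and derives the rule. Section 3.1 evaluates its error, and Section 3.2 proves its optimality. Section 4 gives the comparison with variable selection, and Section 5 discusses the scope of the results. Technical lemmas are proved in the Appendix.

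## 2 A Shrinkage Rule for High Dimensional Data

### 2.1 The attainable distance

We work under the following conditions, where $\kappa_0$ and $B$ are fixed.

(A1) $n,p\to\infty$ and $\kappa\le\kappa_0$.

(A2) $\vartheta\in\Theta_n=\{\vartheta:\Delta_p^2\le B\}$.

(A3) The set $\{1,\ldots,p\}$ is partitioned into blocks $I_h=\{k_h+1,\ldots,k_h+m_h\}$ with $m\le m_h\le2m$, where $m\to\infty$ and $m/n\to0$.

The blocks are chosen by the statistician. Throughout, $n$ is large, remainder terms are uniform over $\Theta_n$, and in Sections 2, 3 and 6 constants $C$ depend only on $\kappa_0$ and $B$. Note that $\kappa\ge4n/N\ge1$.

Write $\Sigma=\Lambda\Lambda'$, with $\Lambda$ lower triangular with positive diagonal, and put
$$\boldsymbol\delta=\Lambda^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_2),\qquad\theta_l=\sqrt n\,\delta_l.$$
Then $\delta_l^2=\Delta_l^2-\Delta_{l-1}^2$. Let $G_h$ be the empirical distribution of the $2m_h$ numbers $\pm\theta_l$, $l\in I_h$, and let $M_h$ be its second moment. For independent $\theta\sim G$ and $Z\sim\mathcal N(0,1)$, define
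$$V(G,s)=\mathrm E\big[\{\mathrm E[\theta\mid\theta+sZ]\}^2\big].$$
For blocks with $k_h<n$, put
$$\bar w_h=1-\frac{k_h}n,\qquad \pi_h=\frac{m_h\bar w_h}{n},\qquad s_h^2=\frac{\kappa+\Delta_{k_h}^2}{\bar w_h}.$$
The *attainable distance* $A=A(\vartheta)\ge0$ is defined by
$$A^2=\sum_{h:\,k_h<n}\pi_hV(G_h,s_h).\tag{2.1}$$
It is constant on $\mathcal C(\vartheta)$, and $A^2\le B$.

Let $r=\lfloor\log\min(m,n/m)\rfloor$. Call a block *active* if its last index is at most $n(1-1/r)$, and let $K$ be the last index in an active block. Since $V(G_h,s_h)\le M_h$ and $\sum_hm_hM_h/n\le B$, the inactive blocks contribute at most $B(1/r+2m/n)=o(1)$ to (2.1). In Sections 2, 3 and 6, all further sums over $h$ run over active blocks. For these,
$$1\le s_h^2\le Cr,\qquad\sum_h\pi_h(s_h^2+M_h)\le\kappa_0+2B.\tag{2.2}$$

### 2.2 Derivation of the rule

Let $S_k$ and $\boldsymbol d_{(k)}$ be the parts of $S$ and $\boldsymbol d$ belonging to the first $k$ variables. Let $\boldsymbol b_k$ be Fisher's coefficient vector $S_k^{-1}\boldsymbol d_{(k)}$, padded with zeros. Put $D_k^2=\boldsymbol b_k'\boldsymbol d$ and $\boldsymbol b_0=\boldsymbol 0$.

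Let $\boldsymbol a_l$ be the coefficient vector of the within-group least squares residual of $x_l$ on $x_1,\ldots,x_{l-1}$. Its $l$-th entry is one and its later entries vanish. For $l\le K$, define
$$w_l=1-\frac{l-1}n,\quad\hat\sigma_l^2=\frac{\boldsymbol a_l'S\boldsymbol a_l}{w_l},\quad U_l=\frac{\sqrt n\,\boldsymbol a_l'\boldsymbol d}{\hat\sigma_l},\quad\hat s_l^2=\kappa+D_{l-1}^2.$$
Thus $U_l/\hat s_l$ is the $t$ statistic for no additional information. Partitioned inversion gives
$$\boldsymbol b_l-\boldsymbol b_{l-1}=\frac{U_l\boldsymbol a_l}{\sqrt n\,w_l\hat\sigma_l},\qquad D_l^2-D_{l-1}^2=\frac{U_l^2}{nw_l}.\tag{2.3}$$

Selection from the nested family keeps some of the $U_l$ and discards the rest. We instead pass them through smooth functions $f_l$, and set
$$\begin{aligned}
\boldsymbol\beta(f)&=\sum_{l\le K}w_l\Big\{\frac{f_l(U_l)}{\sqrt n\,\hat\sigma_l}\boldsymbol a_l-\frac{\dot f_l(U_l)}n\boldsymbol b_{l-1}\Big\},\\
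\hat\alpha(f)&=\frac1n\sum_{l\le K}w_l\{U_lf_l(U_l)-\hat s_l^2\dot f_l(U_l)\},\qquad
\hat v(f)=\frac1n\sum_{l\le K}w_lf_l(U_l)^2.
\end{aligned}\tag{2.4}$$
The derivative term in $\boldsymbol\beta(f)$ compensates for the correlation between $\boldsymbol a_l$ and $U_l$. The statistics $\hat\alpha$ and $\hat v$ estimate $\boldsymbol\beta'(\boldsymbol\mu_1-\boldsymbol\mu_2)$ and $\boldsymbol\beta'\Sigma\boldsymbol\beta$.

To see the relation to MEC, take $f_l(u)=u/w_l$ for $l\le k$ and $f_l=0$ otherwise. By (2.3) the sums telescope to
$$\boldsymbol\beta=w_k\boldsymbol b_k,\qquad\hat\alpha=w_kD_k^2-\kappa k/n,\qquad\hat v=D_k^2.$$
This is Fisher's direction, and $\Phi(-\hat\alpha/(2\sqrt{\hat v}))$ is the leading term of MEC.

We use one function $f_h$ on each active block, taken from
$$\mathcal F=\Big\{u\mapsto u+\sum_{\nu=1}^{r^7}c_\nu\sin(\nu u/r^2):\ |c_\nu|\le2r\Big\}.$$
Let $\hat f$ be a maximizer, measurable in the $(U_l,\hat s_l)$, of
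$$\widehat Q(f)=2\hat\alpha(f)-\hat v(f).$$
Finding it requires one convex quadratic program per block. Put $\widehat A=\max\{\widehat Q(\hat f),0\}^{1/2}$.

If $\widehat A^2\ge1/r$, the rule $\hat\varphi$ assigns $\boldsymbol x$ to $\Pi_1$ exactly when
$$\boldsymbol\beta(\hat f)'(\boldsymbol x-\bar{\boldsymbol x})+\frac{N_1-N_2}{2N}\hat\alpha(\hat f)>0.\tag{2.5}$$
If $\widehat A^2<1/r$, it assigns every $\boldsymbol x$ to $\Pi_1$. The rule does not depend on $B$.

## 3 Asymptotic Properties of the Rule

### 3.1 The conditional error probability

Put $\varepsilon_n=\min(m,n/m)^{-1/4}$. Below, $r^a$ denotes a fixed power of $r$ that may change from line to line. We write $X\simeq Y$ if $\|X-Y\|=O_p(r^a\varepsilon_n)$. Note that $\varepsilon_n\ge n^{-1/8}$, and that $r^a\varepsilon_n\to0$ for every $a$.

With $\theta\sim G_h$ in the $h$-th term, define
$$\alpha(f)=\sum_h\pi_h\mathrm E[\theta f_h(\theta+s_hZ)],\qquad v(f)=\sum_h\pi_h\mathrm E[f_h(\theta+s_hZ)^2].$$
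The following lemma is proved in Section 6.2.

**Lemma 3.1** *Assume* (A1)–(A3). *Uniformly over all choices $f_h\in\mathcal F$, we have $\hat\alpha(f)\simeq\alpha(f)$ and $\hat v(f)\simeq v(f)$. Moreover,*
$$\alpha_0:=\boldsymbol\beta(\hat f)'(\boldsymbol\mu_1-\boldsymbol\mu_2)\simeq\alpha(\hat f),\qquad v_0:=\boldsymbol\beta(\hat f)'\Sigma\boldsymbol\beta(\hat f)\simeq v(\hat f).$$

It yields both the error of the rule and a consistent estimator of that error.

**Theorem 3.1** *Assume* (A1)–(A3). *Uniformly over $\Theta_n$,*
$$\widehat A=A+o_p(1),\qquad L(\hat\varphi)=\Phi(-A/2)+o_p(1).$$

(Proof) Let $f_h^*(u)=\mathrm E[\theta\mid\theta+s_hZ=u]$. With all functions evaluated at $\theta+s_hZ$, we have $\mathrm E[\theta f_h]=\mathrm E[f_h^*f_h]$. Hence
$$2\alpha(f)-v(f)=\sum_h\pi_h\{V(G_h,s_h)-\mathrm E[(f_h-f_h^*)^2]\},\qquad\alpha(f)\le A\sqrt{v(f)}.\tag{3.1}$$
By Lemma 6.2 and (2.2), the maximum of the first expression is $A^2+o(1)$. Lemma 3.1 then gives the assertion on $\widehat A$. On the event $\widehat A^2<1/r$ we have $L(\hat\varphi)=1/2=\Phi(-\widehat A/2)+o(1)$, as required.

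On the complementary event, $2\alpha_0-v_0\simeq\widehat A^2\ge1/r$. Since $\alpha_0\le\sqrt{Bv_0}$, it follows that $\alpha_0>0$ and $\sqrt{v_0}\ge1/(Cr)$, outside an event of vanishing probability. The inequality in (3.1) therefore gives $\alpha_0/\sqrt{v_0}\le A+o_p(1)$. Conversely,
$$\alpha_0^2/v_0\ge2\alpha_0-v_0=A^2+o_p(1).$$

The left side of (2.5) equals $\boldsymbol\beta(\hat f)'\{\boldsymbol x-(\boldsymbol\mu_1+\boldsymbol\mu_2)/2\}+e_0$, where
$$e_0=-\boldsymbol\beta(\hat f)'(\bar{\boldsymbol x}-\mathrm E\bar{\boldsymbol x})+\frac{N_1-N_2}{2N}\{\hat\alpha(\hat f)-\alpha_0\}.$$
As $\bar{\boldsymbol x}$ is independent of $(\boldsymbol d,S)$, the first term is conditionally $\mathcal N(0,v_0/N)$. Thus $e_0/\sqrt{v_0}=o_p(1)$, and
$$L(\hat\varphi)=\frac12\sum_{\pm}\Phi\Big(\frac{-\alpha_0/2\pm e_0}{\sqrt{v_0}}\Big)=\Phi(-A/2)+o_p(1).\qquad\blacksquare$$

### 3.2 Asymptotic optimality among all rules

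We next show that no rule does better on $\mathcal C(\vartheta)$, even one designed for that class.

**Proposition 3.1** *Assume* (A1)–(A3). *For each $\vartheta\in\Theta_n$ there is a prior distribution on $\mathcal C(\vartheta)$ under which every rule has average error at least $\Phi(-A/2)-o(1)$, uniformly in $\vartheta$.*

(Proof) The Bayes error is $\frac12(1-\mathrm{TV})$, where TV is the total variation distance between the two marginal laws of the data, including $\boldsymbol x$. We may therefore alter either law by $o(1)$ in total variation.

*Step 1: the prior.* On each active block, independently, apply a uniformly random permutation and independent random signs to the $\delta_l$. Keep the other $\delta_l$ fixed. Draw independent vectors $\boldsymbol\gamma_l\sim\mathcal N_l(\boldsymbol 0,T_l^2I)$, and define the populations by
$$x_l=(1,x_1,\ldots,x_{l-1})\boldsymbol\gamma_l+\delta_ly+z_l,\qquad l=1,\ldots,p.$$
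Here $y=1$ in $\Pi_1$, $y=0$ in $\Pi_2$, and the $z_l$ are independent standard normal variables. The resulting parameter has increments $\delta_l^2$, so it lies in $\mathcal C(\vartheta)$.

Let $\boldsymbol X_l\in\mathbb R^{N+1}$ list the $l$-th variable in the training samples and in $\boldsymbol x$. Let $\boldsymbol y_i$ list the labels $y$ when $\boldsymbol x$ comes from $\Pi_i$. Then $\boldsymbol e=\boldsymbol y_1-\boldsymbol y_2$ is the last coordinate vector. Put $H_l=(\boldsymbol 1,\boldsymbol X_1,\ldots,\boldsymbol X_{l-1})$, and let $P_l$ project onto the orthogonal complement of its columns. Given $\boldsymbol\delta$, $i$ and $H_l$, the vectors
$$\begin{aligned}
\boldsymbol\xi_l=P_l\boldsymbol X_l&\sim\mathcal N(\delta_lP_l\boldsymbol y_i,\ P_l),\\
(I-P_l)\boldsymbol X_l&\sim\mathcal N(\delta_l(I-P_l)\boldsymbol y_i,\ I-P_l+T_l^2H_lH_l')
\end{aligned}\tag{3.2}$$
are independent.

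As $T_l\to\infty$, the second law approaches its centered version in total variation. By dominated convergence, we can choose $T_1,T_2,\ldots$ successively so that each expected distance is at most $1/(np)$, for both $i$ and all of the finitely many $\boldsymbol\delta$. Centering all these laws then changes the joint law by at most $1/n$.

The matrix $P_l$ is a function of $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_{l-1}$. After centering, the data are thus generated from $\boldsymbol\xi=(\boldsymbol\xi_l)$ by a randomization free of $(\boldsymbol\delta,i)$. It suffices to bound the Bayes error based on $\boldsymbol\xi$. For fixed $\boldsymbol\delta$, denote its laws by $\mathbb P_1$ and $\mathbb P_2$.

*Step 2: isolating the new observation.* For $l\le K$, put $q_l=\|P_l\boldsymbol y_1\|^2$ and $\boldsymbol u_l=P_l\boldsymbol y_1/\sqrt{q_l}$. Write
$$P_l\boldsymbol e=(\boldsymbol u_l'\boldsymbol e)\boldsymbol u_l+\lambda_l\boldsymbol u_l^\perp,$$
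where $\lambda_l>0$ almost surely and $\boldsymbol u_l^\perp$ is a unit vector orthogonal to $\boldsymbol u_l$. Set $\boldsymbol t_l=\sqrt{\bar w_h}\,\boldsymbol u_l^\perp$ for $l$ in an active block $I_h$, and $\boldsymbol t_l=\boldsymbol 0$ for $l>K$. We claim that under $\mathbb P_1$,
$$\max_{l\le p}\mathrm E\|P_l\boldsymbol e-\boldsymbol t_l\|^2\to0.\tag{3.3}$$

We can realize $\mathbb P_1$ by $\boldsymbol X_l=\delta_l\boldsymbol y_1+\boldsymbol z_l$, with standard normal vectors $\boldsymbol z_l$. The $N_1+1$ observations from $\Pi_1$ are then exchangeable. If $l>K$, then $K\ge n(1-1/r)-2m$, and
$$\mathrm E\|P_l\boldsymbol e\|^2\le\frac{\mathrm E[\operatorname{tr}P_l]}{N_1+1}\le\frac{N-K}{N_1+1}\to0.$$
For $l\le K$, exchangeability gives $\mathrm E[(\boldsymbol u_l'\boldsymbol e)^2]\le1/(N_1+1)$. Also, $\lambda_l$ is the distance from $\boldsymbol e$ to the span of $\boldsymbol 1,\boldsymbol y_1,\boldsymbol z_1,\ldots,\boldsymbol z_{l-1}$. Therefore
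$$\lambda_l^2\sim\frac{N_1}{N_1+1}\mathrm{Beta}\Big(\frac{N-l}2,\frac{l-1}2\Big),$$
where the beta variable equals one if $l=1$. This has mean $\bar w_h+o(1)$ and variance $O(1/n)$, which proves (3.3).

Define $\widetilde{\mathbb P}_2$ by giving $\boldsymbol\xi_l$ the conditional mean $\delta_l(P_l\boldsymbol y_1-\boldsymbol t_l)$ in (3.2). Then
$$\frac{d\widetilde{\mathbb P}_2}{d\mathbb P_1}=\exp\Big(-\sum_l\delta_l\boldsymbol t_l'\boldsymbol z_l-\frac12\sum_l\delta_l^2\|\boldsymbol t_l\|^2\Big),$$
and $d\mathbb P_2/d\mathbb P_1$ has the same form with $P_l\boldsymbol e$ in place of $\boldsymbol t_l$. Both vectors are determined by the past and have length at most one. Hence both likelihood ratios have second moment at most $e^B$. By (3.3) and $\|\boldsymbol\delta\|^2\le B$, their logarithms differ by $o_p(1)$. Uniform integrability gives $\mathrm{TV}(\mathbb P_2,\widetilde{\mathbb P}_2)\to0$.

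*Step 3: reduction to normal means.* Put $\bar s_h^2=(1-1/r)s_h^2$. Consider observations which, given $\boldsymbol\delta$ and $i$, are independent with
$$Y_l\sim\mathcal N(\theta_l,\bar s_h^2),\qquad\zeta_l\sim\mathcal N\big(-(i-1)\sqrt{\bar w_h}\,\delta_l,\ 1\big),\qquad l\in I_h,\ l\le K.\tag{3.4}$$
We show that $\mathbb P_1$ and $\widetilde{\mathbb P}_2$ can be simulated from (3.4) up to $o(1)$.

The number $q_l$ is the residual sum of squares in the regression of $\boldsymbol y_1$ on $H_l$. By the Sherman–Morrison formula, $(n+1)/q_l$ is the statistic $\hat s_l^2$ computed after adding $\boldsymbol x$ to the first sample. By (6.2) and the monotonicity of $s(l)$ there, the event
$$n/q_l\ge\bar s_h^2\quad\text{for all active }h\text{ and all }l\in I_h\tag{3.5}$$
has $\mathbb P_1$-probability tending to one. The second-moment bound in Step 2 gives the same conclusion under $\widetilde{\mathbb P}_2$.

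Under these two laws, given the past, $\sqrt{n/q_l}\,\boldsymbol u_l'\boldsymbol\xi_l$ is $\mathcal N(\theta_l,n/q_l)$. The component of $\boldsymbol\xi_l$ along $\boldsymbol u_l^\perp$ has the law of $\zeta_l$, and its other components in the range of $P_l$ are standard normal. All are independent. Thus, as long as (3.5) holds, we can generate $\boldsymbol\xi_l$ from $(Y_l,\zeta_l)$ by adding normal noise of variance $n/q_l-\bar s_h^2$ to $Y_l$. For $l>K$ the two laws have the same, known, transition distribution. It remains to bound the Bayes error in (3.4).

*Step 4: the Bayes error in (3.4).* Let $\bar f_h$ be the posterior mean function for the prior $G_h$ and noise level $\bar s_h$. Define $\boldsymbol\psi,\hat{\boldsymbol\psi}\in\mathbb R^K$ by
$$\psi_l=\sqrt{\bar w_h/n}\;\theta_l,\qquad\hat\psi_l=\sqrt{\bar w_h/n}\;\bar f_h(Y_l).$$
Let $\boldsymbol\psi^*$ be a conditionally independent copy of $\boldsymbol\psi$ given $\boldsymbol Y$, and put $W=(\boldsymbol\psi-\hat{\boldsymbol\psi})'(\boldsymbol\psi^*-\hat{\boldsymbol\psi})$. Apply Lemma 6.3 to each block after dividing by $\bar s_h$. With (2.2), this gives
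$$\mathrm E|W|\to0,\qquad\|\hat{\boldsymbol\psi}\|^2=\sum_h\pi_hV(G_h,\bar s_h)+o_p(1).$$

The estimation error of $\bar f_h$ has fourth moment at most $48\bar s_h^4$. The chi-square divergence of $\mathcal N(0,s_h^2)$ from $\mathcal N(0,\bar s_h^2)$ is $O(r^{-2})$. By the Cauchy–Schwarz inequality, using $\bar f_h$ at noise level $s_h$ raises its mean squared error by at most $Cs_h^2/r$. Since the minimum mean squared error is $M_h-V(G_h,\cdot)$, we get $V(G_h,\bar s_h)\le V(G_h,s_h)+Cs_h^2/r$. Thus $\|\hat{\boldsymbol\psi}\|^2\le A^2+o_p(1)$.

The law of $\boldsymbol Y$ does not depend on $i$. Given $\boldsymbol Y$, the vector $\boldsymbol\zeta$ is $\mathcal N(\boldsymbol 0,I)$ if $i=1$, and a posterior mixture of $\mathcal N(-\boldsymbol\psi,I)$ if $i=2$. The chi-square divergence of this mixture from $\mathcal N(-\hat{\boldsymbol\psi},I)$ equals $\mathrm E[e^W\mid\boldsymbol Y]-1$.

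On the event $\|\hat{\boldsymbol\psi}\|^2\le B+1$, whose probability tends to one, $|W|\le4(B+1)$. The divergence is then at most $C\,\mathrm E[|W|\mid\boldsymbol Y]$. We may therefore replace the mixture by $\mathcal N(-\hat{\boldsymbol\psi},I)$, and the Bayes error is at least
$$\mathrm E[\Phi(-\|\hat{\boldsymbol\psi}\|/2)]-o(1)\ge\Phi(-A/2)-o(1).\qquad\blacksquare$$

Theorem 3.1 and Proposition 3.1 together give the main result.

**Theorem 3.2** *Assume* (A1)–(A3). *Then* (1.1) *holds uniformly over $\Theta_n$. Consequently, for any nonempty sets $\mathcal D_n\subset\Theta_n$ that are unions of classes $\mathcal C(\vartheta)$,*
$$\inf_\varphi\sup_{\mathcal D_n}R(\varphi,\vartheta)=\Phi\Big(-\frac12\inf_{\mathcal D_n}A(\vartheta)\Big)+o(1)=\sup_{\mathcal D_n}R(\hat\varphi,\vartheta)+o(1).$$

The same rule is thus asymptotically minimax under any constraints on the blockwise distributions of the increments. Examples are bounds on their sums, on their sizes, or on the number of nonzero increments in each block.

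## 4 Comparison with Variable Selection

Suppose now that $p/n\to c_0\in(0,1)$ and that $\kappa$ converges to a finite limit, also denoted by $\kappa$. Let $F$ be nondecreasing and continuously differentiable on $[0,1)$, with $F(0)=0$. Let $\eta_n\to0$ with $n\eta_n\to\infty$. Let $\mathcal J$ be any family of nonempty subsets containing the nested family, and define
$$\mathcal D_n=\{\vartheta:\ |\Delta(\boldsymbol j)^2-F(\sharp(\boldsymbol j)/n)|\le\eta_n\text{ for all }\boldsymbol j\in\mathcal J\}.$$
If $\mathcal J$ consists of all nonempty subsets, this class favors no ordering of the variables.

Let $L(\boldsymbol j)$ be the conditional error of Fisher's rule on $\boldsymbol j$, minimized over the cut-off point with knowledge of $\vartheta$. No selection procedure on $\mathcal J$ has conditional error below $\min_{\mathcal J}L(\boldsymbol j)$.

**Theorem 4.1** *Under these assumptions, let $A_F$ and $A_S$ be given by* (1.2).

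(i) *The minimax error over $\mathcal D_n$ tends to $\Phi(-A_F/2)$. The rule $\hat\varphi$ attains this limit for any blocks satisfying* (A3).

(ii) $\sup_{\mathcal D_n}\mathrm E[\min_{\boldsymbol j\in\mathcal J}L(\boldsymbol j)]\to\Phi(-A_S/2)$.

(iii) *$A_F\ge A_S$, with equality if and only if $F(t)=\lambda\kappa t/(1-\lambda-t)$ on $[0,c_0]$ for some $0\le\lambda<1-c_0$.*

(Proof) We first construct a transformation that makes all subsets of a given size nearly equivalent. Let $\Gamma_\epsilon$ be the lower triangular matrix with $(k,l)$ entry $\binom{k-1}{l-1}\epsilon^l$. Any $k$ of its rows form, in the first $k$ columns, a nonsingular matrix, because the determinant is a nonzero multiple of a Vandermonde determinant. Row reduction shows that their span converges, as $\epsilon\to0$, to the span of the first $k$ coordinate vectors.

Both $\Delta(\boldsymbol j)$ and $L(\boldsymbol j)$ depend only on the span of the variables used, and do so continuously. Hence, for fixed $n$ and $\vartheta$, after the transformation $\boldsymbol x\mapsto\Gamma_\epsilon\boldsymbol x$ we have
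$$\Delta(\boldsymbol j)\to\Delta_{\sharp(\boldsymbol j)},\qquad L(\boldsymbol j)\to L(\{1,\ldots,\sharp(\boldsymbol j)\})\quad\text{a.s.}\qquad(\epsilon\to0).\tag{4.1}$$

(i) Put $\sigma(t)^2=\{\kappa+F(t)\}/(1-t)$ and $\lambda(t)=\dot F(t)/\{\dot F(t)+\sigma(t)^2\}$. Comparison with a linear estimator gives $V(G_h,s_h)\ge(2\lambda-\lambda^2)M_h-\lambda^2s_h^2$, which we use with $\lambda=\lambda(k_h/n)$. Along any sequence in $\mathcal D_n$, the measures with mass $m_hM_h/n$ at $k_h/n$ converge weakly to $dF$ on $[0,c_0]$. Therefore
$$\liminf_n\inf_{\mathcal D_n}A^2\ge\int_0^{c_0}(1-t)\{(2\lambda-\lambda^2)\dot F-\lambda^2\sigma^2\}\,dt=A_F^2.$$
Theorem 3.1 gives the upper bound on the error.

For the lower bound, use blocks with $m\to\infty$ and $m=o(n\eta_n)$. On $I_h$, take the $\theta_l$ proportional to the quantiles $\Phi^{-1}(\nu/(m_h+1))$, $\nu=1,\ldots,m_h$. Scale them so that $\Delta_k^2=F(k/n)$ at the block ends. For large $n$, every member of $\mathcal C(\vartheta)$ then satisfies $\max_k|\Delta_k^2-F(k/n)|\le\eta_n/2$.

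If $k_h/n\to t$, then $G_h$ converges weakly to $\mathcal N(0,\dot F(t))$, $M_h\to\dot F(t)$ and $s_h\to\sigma(t)$. With $\phi$ the standard normal density,
$$M_h-V(G_h,s_h)=\int\Big(p_2-\frac{p_1^2}{p_0}\Big)du,\qquad p_\nu(u)=\int\frac{\theta^\nu}{s_h}\phi\Big(\frac{u-\theta}{s_h}\Big)dG_h(\theta).$$
The integrand is nonnegative and converges pointwise. Fatou's lemma gives $\limsup V(G_h,s_h)\le\dot F^2/(\dot F+\sigma^2)$. Since the $M_h$ are bounded, $\limsup A^2\le A_F^2$.

Now transform the prior of Proposition 3.1 by $\Gamma_\epsilon$. This is a bijection of the data, so the Bayes error is unchanged. By (4.1), the transformed prior gives $\mathcal D_n$ probability at least $1-1/n$ for small enough $\epsilon$. This proves (i).

(ii) For the nested subsets we may assume $\Sigma=I$. Then
$$L(\{1,\ldots,k\})=\Phi\big(-(\boldsymbol b_k'\boldsymbol\delta)_+/(2\|\boldsymbol b_k\|)\big).$$
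Rotate $\boldsymbol d_{(k)}$ to the last axis of $\mathbb R^k$ and partition the Wishart matrix as in Section 6.1. This shows that $\boldsymbol b_k$ is a positive multiple of $\boldsymbol d_{(k)}/\|\boldsymbol d_{(k)}\|+\boldsymbol g$. Here $\boldsymbol g$ is orthogonal to $\boldsymbol d_{(k)}$, and is conditionally centered normal with covariance the inverse of a $\mathcal W_{k-1}(n,I)$ matrix.

The tail bounds in Section 6.1 give, uniformly in $k\le p$ and up to $o_p(1)$,
$$\boldsymbol g'\boldsymbol\delta_{(k)}=0,\quad1+\|\boldsymbol g\|^2=\frac1{1-k/n},\quad\boldsymbol d_{(k)}'\boldsymbol\delta_{(k)}=\Delta_k^2,\quad\|\boldsymbol d_{(k)}\|^2=\Delta_k^2+\frac{\kappa k}n.$$
These determine $\boldsymbol b_k'\boldsymbol\delta/\|\boldsymbol b_k\|$ for $k\ge t_1n$, where $t_1>0$ is fixed. For smaller $k$ the ratio is at most $\Delta_k\le\{F(t_1)+\eta_n\}^{1/2}$. Letting $t_1\to0$, we obtain
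$$\min_kL(\{1,\ldots,k\})=\Phi(-A_S/2)+o_p(1),$$
uniformly over parameters with $\max_k|\Delta_k^2-F(k/n)|\le\eta_n$. This bounds the supremum in (ii) from above. Applying (4.1) to the parameter constructed in (i) bounds it from below.

(iii) Put $H(t)=\{F(t)+\kappa t\}/(1-t)$. Then $\dot H>0$, $A_F^2=\int_0^{c_0}\dot F^2/\dot H$ and $A_S^2=\sup F^2/H$. By the Cauchy–Schwarz inequality,
$$F(t)^2\le H(t)\int_0^t\dot F^2/\dot H,$$
so $A_S\le A_F$. If $F=0$ on $[0,c_0]$, both vanish. Otherwise the supremum is attained at some $t_0>0$. Equality requires $\dot F=\lambda\dot H$ on $[0,t_0]$ for a constant $\lambda>0$, and $\dot F=0$ on $(t_0,c_0]$. Continuity of $\dot F$ forces $t_0=c_0$. Thus equality holds exactly when $F=\lambda H$, which is the stated family. ■

For $F(t)=bt$ and $c_0\ge1/2$, the best nested subset has about $n/2$ variables, and $A_F^2/A_S^2=\frac43\{1-(1-c_0)^3\}$. For $F(t)=bt/(1-t)$,
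$$A_S^2\le b,\qquad A_F^2\ge\frac{b^2}{2b+\kappa}\log\frac1{1-c_0}.$$
Take $b$ small and then $c_0$ close to one. The worst-case error of the best subset is then arbitrarily close to $1/2$, while that of $\hat\varphi$ is arbitrarily close to zero.

Table 1 gives some values. They are evaluations of the limit formulas, not simulations.

Table 1. Limiting worst-case errors for $N_1=N_2$ ($\kappa=4$).

| $F(t)$ | $c_0$ | Fisher, all variables | Fisher, best subset | Minimax, attained by $\hat\varphi$ |
|---|---|---|---|---|
| $10t$ | 0.9 | 0.344 | 0.252 | 0.220 |
| $40t$ | 0.9 | 0.183 | 0.066 | 0.041 |
| $100t$ | 0.9 | 0.071 | 0.007 | 0.002 |
| $4t/(1-t)$ | 0.99 | 0.161 | 0.161 | 0.065 |

## 5 Concluding Remarks

Formula (2.1) shows two effects of an unrestricted covariance matrix. The $l$-th variable is discounted by the factor $(1-l/n)_+$, and its signal $\delta_l$ is observed with noise variance about $(\kappa+\Delta_{l-1}^2)/(n-l)$. In particular, variables beyond the first $n+o(n)$ do not reduce the minimax error. Under (A1)–(A3), adapting to the blockwise distributions of the increments has no further first-order cost.

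The lower bound uses covariance matrices that may be very ill-conditioned, so restrictions on $\Sigma$ can permit smaller errors. Likewise, Theorem 4.1 compares worst cases and does not assert that $\hat\varphi$ beats the best subset at every parameter. The class $\mathcal F$ and the value of $r$ were chosen to keep the proofs short, and finite-sample tuning has not been studied.

## 6 Appendix

The rule $\hat\varphi$ is invariant under $\boldsymbol x\mapsto\Lambda^{-1}\boldsymbol x$, as are $U_l$, $\hat s_l$, $\alpha_0$ and $v_0$. In Sections 6.1 and 6.2 we therefore assume $\Sigma=I$ and $\boldsymbol\mu_1-\boldsymbol\mu_2=\boldsymbol\delta$.

### 6.1 Stochastic expression of the sequential statistics

Let $\mathcal A_l$ be the $\sigma$-field generated by $\boldsymbol d_{(l)}$ and $S_l$. Let $\boldsymbol e_l$ be the $l$-th coordinate vector of $\mathbb R^p$, and put $\tau_l=1/\hat\sigma_l$.

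**Lemma 6.1** *For $l\le K$ there are $\mathcal A_l$-measurable $Z_l$ and $\boldsymbol\omega_l$ such that*
$$U_l=\tau_l(\theta_l+\hat s_lZ_l),\qquad\boldsymbol a_l=\boldsymbol e_l+\boldsymbol\omega_l+\frac{Z_l}{\sqrt n\,\hat s_l}\boldsymbol b_{l-1}.\tag{6.1}$$
*Given $\mathcal A_{l-1}$, the variables $Z_l$, $\tau_l$ and $\boldsymbol\omega_l$ are independent, with $Z_l\sim\mathcal N(0,1)$ and $(n-l+1)\tau_l^{-2}\sim\chi^2_{n-l+1}$. The vector $\boldsymbol\omega_l$ is supported on the first $l-1$ coordinates, and is conditionally centered normal with covariance at most $(nS_{l-1})^{-1}$.*

*Moreover, with $s(l)^2=(\kappa+\Delta_{l-1}^2)/w_l$, we have uniformly in $l\le K$*
$$\tau_l\simeq1,\qquad\hat s_l\simeq s(l),\qquad\|\boldsymbol e_l+\boldsymbol\omega_l\|^2\simeq1/w_l.\tag{6.2}$$

(Proof) We use the partition theorem for Wishart matrices (Muirhead, 1982, Theorem 3.2.10) and the independence of $\boldsymbol d$ and $S$. Given $\mathcal A_{l-1}$, they show that
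$$\boldsymbol a_l-\boldsymbol e_l\sim\mathcal N(\boldsymbol 0,(nS_{l-1})^{-1}),\qquad n\boldsymbol a_l'S\boldsymbol a_l\sim\chi^2_{n-l+1},\qquad d_l\sim\mathcal N(\delta_l,\kappa/n)$$
are independent. Hence $\sqrt n\,\boldsymbol a_l'\boldsymbol d$ is conditionally $\mathcal N(\theta_l,\hat s_l^2)$, and its covariance with $\boldsymbol a_l$ is $\boldsymbol b_{l-1}/\sqrt n$. Standardizing it defines $Z_l$, and regressing $\boldsymbol a_l$ on $Z_l$ gives (6.1).

For an $n\times K$ standard normal matrix, the least singular value is below $\sqrt n-\sqrt K-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt n/(4r)$. With probability tending to one, all the events
$$E_l=\{\|S_{l-1}^{-1}\|\le16r^2,\ \|\boldsymbol d_{(l-1)}\|^2\le B+\kappa_0+1\}\in\mathcal A_{l-1},\qquad l\le K,$$
then occur. On $E_l$, both $\|\boldsymbol b_{l-1}\|$ and $\hat s_l$ are at most $r^a$.

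With independent numerators and denominators,
$$\|\boldsymbol a_l\|^2-1\sim\frac{\chi^2_{l-1}}{\chi^2_{n-l+2}},\qquad D_k^2\sim\frac{n\|\boldsymbol d_{(k)}\|^2}{\chi^2_{n-k+1}}.$$
By normal and chi-square tail bounds and a union bound, all these chi-square variables are within $O_p(\sqrt{n\log n})$ of their means. In the same way, uniformly in $k\le K$,
$$\|\boldsymbol d_{(k)}\|^2=\Delta_k^2+\kappa k/n+O_p(\sqrt{\log n/n}),\qquad\max_l|Z_l|=O_p(\sqrt{\log n}).$$
Since $n-K\ge n/r$, (6.2) follows. ■

### 6.2 Proof of Lemma 3.1

In the martingale calculations, the $l$-th difference is multiplied by the indicator of $E_l$. This changes nothing with probability tending to one.

Suppose that scalar or vector martingale differences $X_l$ satisfy $\mathrm E\|X_l\|^2\le r^a(1+\theta_l^2)$. There are at most $n/m$ active blocks, and $\sum_l\theta_l^2\le nB$. The Cauchy–Schwarz inequality therefore gives
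$$\mathrm E\sum_h\Big\|\frac1n\sum_{l\in I_h}X_l\Big\|\le r^am^{-1/2}.\tag{6.3}$$

Put $U_l^\circ=\theta_l+\hat s_lZ_l$. For $l\in I_h$, consider
$$\theta_lf_h,\qquad U_l^\circ f_h-\hat s_l^2\dot f_h,\qquad f_h^2,\qquad(f_hZ_l/\hat s_l-\dot f_h)\boldsymbol b_{l-1},\tag{6.4}$$
with $f_h$ and $\dot f_h$ evaluated at $U_l^\circ$. Stein's identity states that $\mathrm E[Zf(\theta+sZ)]=s\,\mathrm E[\dot f(\theta+sZ)]$. It shows that the conditional means given $\mathcal A_{l-1}$ are $g_1(\theta_l,\hat s_l)$, $g_1(\theta_l,\hat s_l)$, $g_2(\theta_l,\hat s_l)$ and $\boldsymbol 0$, where
$$g_1(\theta,s)=\theta\,\mathrm E[f_h(\theta+sZ)],\qquad g_2(\theta,s)=\mathrm E[f_h(\theta+sZ)^2].$$

Expand (6.4) in the functions $u$ and $\sin(\nu u/r^2)$. There are at most $r^a$ terms, with coefficients at most $4r^2$ in absolute value. On $E_l$, each term has conditional variance at most $r^a(1+\theta_l^2)$. Apply (6.3) to each term. Uniformly in $f$, each average $n^{-1}\sum_lw_l(\cdot)$ of (6.4) is then $\simeq$ the corresponding average of conditional means.

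For $f\in\mathcal F$, the functions $|f(u)-u|$, $|\dot f|$ and $|\ddot f|$ are bounded by $r^a$. Hence $g_1$ and $g_2$ are Lipschitz in $s$, on the relevant range, with constant $r^a(1+|\theta|)$. Since $s(l)$ is increasing and $s_h=s(k_h+1)$,
$$\sum_h\sum_{l\in I_h}\{s(l)-s_h\}^2\le2m\,s(K)^2\le Cmr.$$
By (6.2) and the Cauchy–Schwarz inequality, we may replace $\hat s_l$ by $s_h$ in the conditional means. We may also replace $w_l$ by $\bar w_h$, as they differ by at most $2m/n$. The four averages are therefore, uniformly in $f$,
$$\simeq\alpha(f),\qquad\simeq\alpha(f),\qquad\simeq v(f),\qquad\simeq\boldsymbol 0.\tag{6.5}$$
Replacing $U_l^\circ$ by $U_l$, or inserting factors $\tau_l$, changes these averages by at most
$$r^a\max_l|\tau_l-1|\cdot\frac1n\sum_l(1+\theta_l^2+Z_l^2)\simeq0.$$
This proves the assertions on $\hat\alpha$ and $\hat v$.

Now put $\rho_l=w_l\tau_l\hat f_h(U_l)/\sqrt n$ for $l\in I_h$, and $\boldsymbol m_k=\sum_{l\le k}\rho_l(\boldsymbol e_l+\boldsymbol\omega_l)$. Substitute (6.1) into (2.4). The fourth relation in (6.5) gives $\boldsymbol\beta(\hat f)\simeq\boldsymbol m_K$. Also, $\|\boldsymbol\rho\|=O_p(r^a)$.

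Let $\mathcal G$ be generated by all the pairs $(Z_l,\tau_l)$. By (2.3) and (6.1), all the $U_l$ and $\hat s_l$ are $\mathcal G$-measurable, and hence so are $\hat f$ and $\boldsymbol\rho$. The pairs with index at least $l$ are jointly independent of $(\mathcal A_{l-1},\boldsymbol\omega_l)$. Thus, given $\mathcal G$ and $\mathcal A_{l-1}$, the vector $\boldsymbol\omega_l$ is still centered normal, with covariance at most $16r^2I/n$ on $E_l$.

It follows that $\mathrm E[\|\boldsymbol m_k\|^2\mid\mathcal G]\le17r^2\|\boldsymbol\rho\|^2$. Given $\mathcal G$, the sums $\sum_l\rho_l\boldsymbol\omega_l'\boldsymbol\delta$ and $\sum_l\rho_l\boldsymbol\omega_l'\boldsymbol m_{l-1}$ are martingales, with variances at most $r^a\|\boldsymbol\rho\|^2/n$ and $r^a\|\boldsymbol\rho\|^4/n$. Both are $\simeq0$. Since $\boldsymbol e_l'\boldsymbol m_{l-1}=0$, (6.2) and (6.5) yield
$$\boldsymbol m_K'\boldsymbol\delta\simeq\sum_l\rho_l\delta_l\simeq\alpha(\hat f),\qquad\|\boldsymbol m_K\|^2\simeq\sum_l\rho_l^2/w_l\simeq v(\hat f).\qquad\blacksquare$$

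### 6.3 Two lemmas on normal means

**Lemma 6.2** *Let $\theta$ have a symmetric distribution $G$ with second moment $M$, and let $U=\theta+sZ$ with $1\le s^2\le Cr$. Then*
$$\min_{f\in\mathcal F}\mathrm E[\{f(U)-\mathrm E[\theta\mid U]\}^2]\le C(s^2+M)/r.$$

(Proof) The function $g(u)=\mathrm E[\theta\mid U=u]-u=-s\,\mathrm E[Z\mid U=u]$ is odd, with $\mathrm E[g(U)^2]\le s^2$ and $\mathrm E[g(U)^4]\le3s^4$. If $M\ge r^2$, the choice $f(u)=u$ suffices.

Otherwise $G([-2r,2r])\ge1/2$, and Jensen's inequality gives
$$\exp\{\tfrac12\mathrm E[Z^2\mid U=u]\}\le\Big\{\int e^{-(u-\theta)^2/(2s^2)}dG(\theta)\Big\}^{-1}\le2e^{(|u|+2r)^2/2}.$$
Since $\dot g(u)=\operatorname{Var}(Z\mid U=u)-1$, the function $g$ has Lipschitz constant at most $Cr^4$ on $[-\pi r^2/2,\pi r^2/2]$.

Clip $g$ at $\pm r$, at a mean squared cost of at most $3s^4/r^2$. Extend the clipped function from this interval, by reflection, to an odd function of period $2\pi r^2$. Its Fejér mean of degree $r^7$ is a sine polynomial bounded by $r$, with coefficients bounded by $2r$.

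The Fejér mean of degree $k$ approximates a $2\pi$-periodic function with Lipschitz constant $\ell$ uniformly within $C\ell\log k/k$. After rescaling, the error here is at most $C\log r/r$. Finally, the event $|U|>r^2$ contributes at most $4r^2(s^2+M)/r^4$. Adding the three errors proves the lemma. ■

**Lemma 6.3** *Let $a_1,\ldots,a_m$ be real numbers, where $m\ge2$, and put $M=m^{-1}\sum a_l^2$. Let $G$ be the empirical distribution of the $\pm a_l$, and let $f$ be its posterior mean function at noise level one. Let $\boldsymbol\theta$ be a uniformly random signed permutation of $(a_l)$, let $\boldsymbol Y\sim\mathcal N(\boldsymbol\theta,I)$, and let $\boldsymbol\theta^*$ be a conditionally independent copy of $\boldsymbol\theta$ given $\boldsymbol Y$. Then*
$$\mathrm E\Big|\frac1m\sum_l\{\theta_l-f(Y_l)\}\{\theta_l^*-f(Y_l)\}\Big|+\mathrm E\Big|\frac1m\sum_lf(Y_l)^2-V(G,1)\Big|\le C(1+M)\frac{\log m}{m^{1/6}}.$$

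(Proof) With $Z_l=Y_l-\theta_l$, we have $\theta_l-f(Y_l)=\mathrm E[Z_l\mid Y_l]-Z_l$. This is sub-Gaussian with an absolute constant.

Consider the second term. Given $\boldsymbol\theta$, the $Y_l$ are independent. Since $f$ is odd, $m^{-1}\sum f(Y_l)^2$ has conditional mean $V(G,1)$. As $\mathrm E[\theta_1^4]\le mM^2$, its variance is at most
$$m^{-1}\mathrm E[\{f(Y_1)^2-\theta_1^2\}^2]\le Cm^{-1}(1+\sqrt m\,M),$$
which suffices.

For the first term, call the given model $\mathbb P$, and let $\mathbb Q$ be the model in which the $\theta_l$ are independent with law $G$. Let $\boldsymbol\theta^\circ$ be $\boldsymbol\theta$ rounded toward zero to a grid of mesh $\eta\le1$. The $|\theta_l^\circ|$ take $T\le1+\sqrt{mM}/\eta$ values.

The $\mathbb P$-law of $\boldsymbol\theta^\circ$ is its $\mathbb Q$-law conditioned on the empirical distribution of the $|\theta_l^\circ|$ being equal to its expectation. That event has probability at least $(m+1)^{-T}$ (Cover and Thomas, 2006, Theorem 11.1.4). Given $\boldsymbol\theta^\circ$, both laws of $\boldsymbol Y$ are mixtures of normal distributions whose means differ by at most $2\eta$ in each coordinate. By convexity and the chain rule, the Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q$ for $(\boldsymbol\theta^\circ,\boldsymbol Y)$ is at most
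$$J=T\log(m+1)+2m\eta^2.$$
Conditioning on $\boldsymbol Y$ shows that the divergence for $(\boldsymbol\theta^\circ,\boldsymbol\theta^{*\circ},\boldsymbol Y)$ is at most $2J$.

Under $\mathbb Q$, the variables $X_l=\{\theta_l^\circ-f(Y_l)\}\{\theta_l^{*\circ}-f(Y_l)\}$ are independent and sub-exponential with an absolute constant. Their common mean $\mu$ lies in $[0,\eta^2]$. Thus, for $\eta$ at most an absolute constant $\eta_0\le1$,
$$\log\mathrm E_{\mathbb Q}\exp\Big\{\eta\Big|\sum_l(X_l-\mu)\Big|\Big\}\le\log2+Cm\eta^2.$$
The entropy inequality $\mathrm E_{\mathbb P}[X]\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathrm E_{\mathbb Q}[e^X]$ now gives
$$\mathrm E_{\mathbb P}\Big|\frac1m\sum_lX_l\Big|\le\frac{2J+\log2}{m\eta}+C\eta.$$
Undoing the rounding adds at most $C\eta$. Taking $\eta=\eta_0m^{-1/6}$ completes the proof. ■
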